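# Exact pairwise realizations of higher-order lattice dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether pairwise dynamics with memory can reproduce group interactions has been examined model by model, mostly in mean field. Here we give an exact answer on lattices. We prove that every finite-range dynamics on $\mathbb Z^d$, with finitely many strategies and bounded single-site rates, is reproduced by a finite-range system whose events involve at most two entities. The strategies have exactly the original law, with no limit and no change of time. Each entity stores the strategies of nearby players and a large but finite memory, whose correlations decay exponentially in space and time. We then ask whether the memory can be *passive*, meaning that it never affects the rates at which strategies change. Passive pairwise realizations exist for all such dynamics if and only if $d\le2$. In general, the number of entities per event that passive memory requires is of order $\sqrt d$. The lower bound is topological, and it already holds for a three-player Prisoner's Dilemma at strong selection.

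**Keywords:** higher-order interactions, evolutionary game theory, interacting particle systems, universality, lumpability

## 1 Introduction

Interactions among three or more units are often credited with collective phenomena of their own [1]. A prominent example is the explosive onset of cooperation in three-player social dilemmas [2]. Villegas and Meloni [3] challenged this reading with a model in which every event involves at most two entities and memory decays at a finite rate. Their model has the mean-field fixed points of the game and shows the same scaling in well-mixed simulations. On a lattice their evidence is numerical and covers only the continuous transition. Behind the example lies a general thesis, that the order of an interaction does not define a universality class [4]. Here we ask whether a pairwise counterpart always exists, with all fluctuations included.

Earlier reductions leave this question open. A hypergraph dynamics can be rewritten on a graph by using multivariate update functions or state-dependent weights [5,6], but each update then still reads many players. Without auxiliary variables, the order of the interaction is fixed by the update rule [7,8], so the answer depends on which auxiliary variables are admitted [9]. In equilibrium, auxiliary spins reduce arbitrary classical spin Hamiltonians to pairwise ones [10]. Out of equilibrium, fast intermediates reproduce many-body reactions in a singular limit [11]. At any finite speed they perturb the model, and one must assume that the perturbation is irrelevant at criticality. Synchronizers for automata networks are exact, but they distort time [12].

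We prove three results for finite-range dynamics on $\mathbb Z^d$ with finitely many strategies and bounded rates. First, an exact pairwise realization with finite, short-lived memory exists in every dimension. Its entities store the strategies of whole groups of nearby players, and its memory contains random choices drawn before they are used. Second, in one and two dimensions nothing needs to be drawn in advance, and plain copies of the current strategies suffice. Third, in three or more dimensions there are games for which no passive memory suffices, however large.

## 2 Higher-order dynamics and their realizations

### 2.1 Model

Players occupy the sites of $\mathbb Z^d$ and hold strategies in a finite set $A$. We write $|\cdot|$ for the maximum norm and $N_x=\{y:|y-x|\le r\}$, with $r\ge1$. In a *local dynamics*, player $x$ switches to $\sigma\ne\xi(x)$ at a rate $c_x(\sigma,\xi)$ that depends only on the strategies in $N_x$. The rates are uniformly bounded. They may depend on $x$, so quenched mixtures of two- and three-player games are included.

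We use the graphical construction of such a process [13]. Fix $\gamma>0$ with $\sum_\sigma c_x(\sigma,\xi)\le\gamma$ for all $x,\xi$. At rate $\gamma$, site $x$ draws a random map $\varphi:A^{N_x}\to A$ and adopts the strategy $\varphi(\xi|_{N_x})$. The law of $\varphi$ is chosen to give the rates $c_x$. We call $(x,\varphi)$ a *move*.

Our main example is the lattice game of [3] in dimension $d\ge2$. Two distinct sites are neighbors if their difference, or its negative, lies in $\{0,1\}^d$. This is the edge graph of the Freudenthal triangulation of $\mathbb R^d$. It has degree $\Delta=2^{d+1}-2$ and is the triangular lattice when $d=2$.

Every triangle hosts a three-player game. With two, one, or no cooperating co-players, a cooperator earns $1$, $G$, or $S$, and a defector earns $T$, $W$, or $0$. At rate one, each player $x$ picks a uniform neighbor $y$ and copies it with probability $f(\pi_y-\pi_x)$. Here $\pi$ is the total payoff and $f(u)=(1+e^{-wu})^{-1}$, with selection intensity $w>0$. We call this the *triangle game*.

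### 2.2 Realizations

Consider a locally finite family of *entities* at fixed positions in $\mathbb R^d$, each with a finite or countable set of states. An *event* acts on a set of entities, its *support*, of diameter at most $R<\infty$. Its rate and its outcome depend only on the states in the support. The system is *$k$-body* if supports have at most $k$ elements, and *pairwise* if $k=2$.

The state of an entity *records* the strategies of some players within distance $R$. We fix a set of *admissible* configurations, closed under events, in which every player is recorded at least once and all records of a player agree. An admissible $\eta$ thus determines a strategy configuration $V(\eta)$.

The system is a *realization* of a local dynamics if, for each $\xi$, there is a possibly random admissible initial state from which $(V(\eta_t))_{t\ge0}$ has the law of the dynamics started at $\xi$.

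A realization is *passive* if, for every admissible $\eta$ and every $\xi'\neq V(\eta)$, the events leading from $\eta$ into $V^{-1}(\xi')$ have total rate equal to that of the original transition $V(\eta)\to\xi'$. This is strong lumpability [14]. It says that reading the memory does not help to predict the strategies.

### 2.3 Results

**Theorem 1.** *For every $d\ge1$, every local dynamics on $\mathbb Z^d$ has a pairwise realization with bounded rates and one entity at each point $Lz$, $z\in\mathbb Z^d$. The spacing $L$ and the finite number of states per entity depend only on $d$, $r$, and $|A|$. Let $\zeta_t(z)$ be the memory of entity $z$, that is, its state with the values of the strategies erased. Then:*

*(a) The memory evolves without reference to the strategies.*

*(b) There are $a_1,a_2>0$ such that, for all functions $g,g'$ bounded by one,*
$$
\big|\operatorname{Cov}\big(g(\zeta_t(z)),\,g'(\zeta_{t'}(z'))\big)\big|\le a_1e^{-a_2(|z-z'|+|t-t'|)} .\tag{1}
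$$

For the second theorem, let $t_-$ and $t_+$ be the least and greatest numbers of triangles that contain an edge, and put
$$
\kappa=t_-\min(W,\,T-W)-t_+\max(G-S,\,0).\tag{2}
$$

**Theorem 2.**

*(a) If $d+1\le k(k+1)/2$, every local dynamics on $\mathbb Z^d$ has a passive $k$-body realization with finitely many states per entity.*

*(b) Let $d\ge2$, $S\le0$, and $w\kappa\ge\ln(4\Delta)$. If the triangle game has a passive $k$-body realization, then $d\le k^2-k$.*

*(c) Let $d\ge6$. For Lebesgue-almost every $(w,S,T,G,W)$ with $w>0$, the triangle game has no passive pairwise realization.*

In every dimension $d\ge2$, the hypotheses of (b) hold for an open set of Prisoner's Dilemmas at large $w$. In $d=3$ we have $t_-=4$ and $t_+=6$. The lattice payoffs of [3], namely $T=1.1$, $G=1/4$, and $W=1/2$, then give $\kappa=\frac12+6S$, which is positive for $-1/12<S\le0$.

Let $k(d)$ be the least $k$ for which all local dynamics on $\mathbb Z^d$ have passive $k$-body realizations. Theorem 2 gives
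$$
k(2)=2,\qquad k(3)=k(4)=k(5)=3,\qquad \sqrt d<k(d)\le\big\lceil\sqrt{2d+2}\,\big\rceil\quad(d\ge2).\tag{3}
$$

## 3 A pairwise realization in every dimension

Two simple approaches fail. Grouping players into blocks leaves corners where three or more blocks meet, as soon as $d\ge2$. Passing information through fast auxiliary events is not exact, because arbitrarily many moves can occur before the next such event.

We therefore draw the moves of each large cell in advance. The upcoming moves are sparse, so their neighborhoods form small clusters, and each cluster can be gathered in one entity. The gathering is done by the very events that carry out the moves, so it keeps pace with any burst. Cells do work on behalf of their neighbors, an idea taken from wait-free distributed algorithms [15]. The nesting argument in Lemma 3 is modeled on [16].

### 3.1 Batches and addresses

An integer $m\ge3$, depending only on $d$, is fixed in Eq. (5). Put
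$$
\begin{gathered}
n_0=2\cdot3^d,\qquad q=3\cdot5^d(2n_0+2),\qquad M=mq^d,\\
\ell=2rn_0M,\qquad b=(2n_0+2)\ell,\qquad L=q\ell=3\cdot 5^d\,b .
\end{gathered}\tag{4}
$$
Divide $\mathbb Z^d$ into *cells* $B_z=Lz+\{0,\dots,L-1\}^d$, and divide each cell into $q^d$ boxes of side $\ell$. We say that cell $z'$ is *within $j$ of* cell $z$ if $|z-z'|\le j$. Cells that are not within $1$ of each other are more than $L$ apart.

Give each cell a Poisson clock of rate $\gamma L^d$ and an independent sequence of i.i.d. moves whose sites are uniform in the cell. Executing one move per ring reproduces the graphical construction.

Cut each sequence into *batches* of $M$ moves. In every batch, some box contains the sites of at least $m$ moves. Take the first such box in lexicographic order, and call its first $m$ moves, and their sites, *marked*. The site of the first marked move is the *anchor* of the batch.

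A *plan* assigns at most two of its batches to each cell. It defines a graph on $\mathbb Z^d$ with two kinds of edges:

- A *short edge* joins two sites of $N_x$ whenever $x$ is the site of a move in the plan.
- A *long edge* joins two marked sites of the plan at distance at most $\ell$.

The components of this graph are called *bundles*. Each $N_x$ in the plan lies in one bundle, and so do the marked sites of each batch. The *address* of a site is the index of the cell containing the lexicographically first marked site of its bundle. If the bundle has no marked site, we use its first site instead.

**Lemma 1.** *For any plan, bundles have diameter at most $b$. The address of $x$ depends only on the batches of cells at distance at most $2b$ from $x$. If $x$ is marked, its address depends only on the set of marked sites at distance at most $2b$ from $x$.*

*Proof.* Let $x\in B_z$, and first keep only the at most $n_0$ batches of cells within $1$ of $z$. A set connected by short edges has diameter at most $2rn_0M=\ell$. Hence two marked sites connected by short edges are also joined by a long edge. The marked sites of a bundle therefore form one component of the long edges.

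A shortest path of long edges visits at most two marked sites of each batch, so it has at most $2n_0$ edges. The bundle of $x$ thus has diameter at most $(2n_0+2)\ell=b$. Any edge touching it comes from moves at distance at most $b+\ell\le2b$ from $x$, so the discarded batches do not change it. All three claims follow. ∎

### 3.2 Entities and events

The entities are *stations*, one per cell. They contain the following objects.

- Station $z$ permanently contains a *board*, which shows two batches of cell $z$, and an *inbox* $I_z$.
- For each $z$ there is a *cart* $K_z$, which travels among nearby stations. Inboxes and carts are called *holders*, and $z$ is the *index* of $I_z$ and $K_z$.
- Each holder has a *chart*. This is a plan made of a possibly outdated copy of the board of each cell within $1$ of its index.
- Each player $x$ has one *card*, which records its strategy and lies in some holder.
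- Each cell has a *schedule*, which lists its current batch, its next batch, and its position in the current batch. The schedule is clipped to the card of a site of that cell and travels with it.

Carts perform four kinds of *steps*, in which $H$ denotes a holder.

| step | effect |
|---|---|
| $\mathrm{go}(z)$ | The cart moves, with its contents, to station $z$. |
| $\mathrm{read}(z,H)$ | Board $z$ is copied into the chart of $H$. |
| $\mathrm{pull}(z,H)$ | Every card in $H$ whose address, computed from the chart of $H$, equals $z$ moves to $I_z$. |
| $\mathrm{flush}(z)$ | Every card in $I_z$ moves to $K_z$. |

The cart $K_v$ follows a fixed cyclic *tour*. For each $z$ within $6$ of $v$, in lexicographic order, it does the following.

1. It performs $\mathrm{go}(z)$.
2. It performs $\mathrm{read}(z,H)$ for each $H$ with index within $1$ of $z$.
3. If $z$ is within $4$ of $v$, it performs $\mathrm{pull}(z,H)$ for each such $H$ whose index is not $z$, and then $\mathrm{flush}(z)$.

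The tour ends with $\mathrm{go}(v)$. Its length $\Theta$ depends only on $d$, and the cart keeps a step counter modulo $\Theta$. Every step involves the station where the cart stands and at most one other. We now fix
$$
m_1=2\cdot11^d\Theta+1,\qquad m_2=4\cdot3^d\Theta+2,\qquad m=2+(4\cdot3^d+1)(m_1+m_2).\tag{5}
$$

When the clock of cell $z$ rings, the next move $(x,\varphi)$ of its schedule is applied to the cards of $N_x$. If it is the $j$th marked move of its batch, the same event has one further effect.

- If $j=1$, the schedule is clipped to card $x$, the anchor.
- If $j=2$, the current and next batches are written on board $z$. We say that the cell *posts*.
- If $j\ge3$, the ring is *spare*. If the schedule lies in a cart, that cart performs its next step. If it lies in an inbox $I_{z'}$, then $\mathrm{flush}(z')$ is performed.

After the last move of a batch, the next batch becomes current and a fresh one is drawn.

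Each cart also has two Poisson clocks of rate $\nu$. Its *start clock* triggers a step if the counter is zero, and its *run clock* triggers a step otherwise. These clocks serve only to prove Eq. (1). Exactness holds for every $\nu\ge0$.

Number the batches of each cell $-1,0,1,\dots$, and start at the beginning of batch $0$. Initially the boards show batches $-1$ and $0$, and all charts agree with the boards. Every cart is at its own station with counter zero. Every card lies in the cart of its address, and each schedule is clipped to the anchor of batch $-1$.

By Lemma 1, the following holds at all times:
$$
\text{a card in a holder of index } z \text{ belongs to a site at distance at most } b \text{ from } B_z.\tag{6}
$$
Since $3b\le L$, the chart of that holder covers every cell at distance at most $2b$ from the site.

For now we apply each move wherever its cards happen to be. This defines a finite-range process with finitely many states per station. We show next that its events never need more than two stations.

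### 3.3 The cards are always gathered in time

Call the address computed from the boards the *true address*.

**Lemma 2.** *Suppose that no cell within $1$ of $z$ posts during a time interval $J$, and that a cart with index within $3$ of $z$ makes $4\Theta$ steps in $J$. From then until the end of $J$, every chart entry for a cell within $1$ of $z$ agrees with its board. Moreover, the card of every site at distance at most $r$ from $B_z$ lies in the cart of its true address.*

*Proof.* Split the steps into four runs of $\Theta$ steps. Each run contains every step of the tour. The first run updates all the chart entries in question, and they remain correct during $J$.

Let $x$ be at distance at most $r$ from $B_z$. By Lemma 1, its true address $v$ is constant during $J$ and is within $1$ of $z$. After the first run, every holder containing card $x$ computes the address $v$. The card can then enter no inbox other than $I_v$.

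The tour includes $\mathrm{pull}(v,H)$ for every holder $H$ of index other than $v$ that can contain the card. After the second run, the card is therefore in no inbox other than $I_v$, so it can enter no cart other than $K_v$. After the third run it is in $I_v$ or $K_v$. After the fourth it is in $K_v$, and no step removes it. ∎

The *groups* of a batch are the neighborhoods $N_x$ of its moves and the set of its marked sites.

**Lemma 3.** *Throughout the execution of any batch, the cards of each of its groups lie in a single holder.*

*Proof.* Define *shift $n$* of a cell as the time interval from the second to the last marked move of its batch $n$. It opens with the posting of batches $n$ and $n+1$ and contains $m-2$ spare rings. During it, the schedule is clipped to the anchor of batch $n$, which we call the anchor of the shift. Different shifts of one cell are disjoint.

Fix a cell $z$ and $n\ge0$, and let $J_0$ be its shift $n$. We show that the groups of batch $n+1$ are gathered during $J_0$.

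*Step 1: an innermost shift.* Given a shift $J_i$ with anchor $s_i$, look for a different shift contained in $J_i$ such that

- its cell is within $1$ of $z$, or
- its anchor is at distance at most $3b$ from $s_i$.

If there is one, call it $J_{i+1}$ and continue.

Nested shifts belong to distinct cells, and we claim that all these cells are within $2$ of $z$. A first exception would have index $i\le5^d$. Since the last shift whose cell was within $1$ of $z$, the anchor would have moved by at most $3b\cdot5^d=L$, a contradiction. The sequence therefore ends, at a shift $J^*$ with anchor $s$ and cell $z^*$ within $2$ of $z$.

*Step 2: an undisturbed interval.* Call a posting *disturbing* if it is made by a cell within $1$ of $z$, or if it changes the set of marked sites on the boards at distance at most $2b$ from $s$. We count the disturbing postings in $J^*$ after its opening. Cell $z^*$ makes none.

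Any other cell within $1$ of $z$ posts at most once in $J^*$. Two postings would enclose a shift, and the sequence would have continued.

A posting of the second kind comes from a cell within $1$ of $z^*$. Consider a posting of such a cell that is neither its first nor one of its last two in $J^*$, and say that it opens shift $p$. Then shifts $p-1$ and $p+1$ of that cell are contained in $J^*$, so their anchors are farther than $3b$ from $s$. Their marked sites are thus farther than $2b$ from $s$. The posting only removes batch $p-1$ and adds batch $p+1$, so it is not of the second kind.

There are consequently at most $3^d+3\cdot3^d$ disturbing postings. By Eq. (5), some interval $J\subset J^*$ contains none of them and contains at least $m_1+m_2$ spare rings of cell $z^*$. The site $s$ is marked on the board of $z^*$, so by Lemma 1 its true address $v$ is constant during $J$.

*Step 3: the anchor settles.* Consider the first $m_1$ spare rings of $z^*$ in $J$. Each finds card $s$ in a holder with index within $1$ of $z^*$. If the holder is a cart, that cart makes a step. If it is an inbox, the card is flushed out.

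Between two such flushes the card must be pulled into an inbox, and this is a step of a cart with index within $5$ of $z^*$. So if $p$ of the rings find the card in a cart, the $11^d$ carts with index within $5$ of $z^*$ make at least
$$
\max(p,\;m_1-p-1)\ge11^d\Theta
$$
steps in total. One of them makes $\Theta$ steps.

That cart reads every board within $6$ of its index, which includes every board within $1$ of $z^*$. From then on, all chart entries for those cells are copies made during $J$. By Lemma 1, for the rest of $J$ every holder containing card $s$ assigns it the address $v$.

The card can now be pulled only into $I_v$, and it cannot leave $K_v$. At most two further spare rings of $z^*$ in $J$ therefore find it in an inbox. Of the next $m_2$ spare rings, at least $4\cdot3^d\Theta$ are steps of carts with index within $1$ of $z^*$. One of these carts makes $4\Theta$ steps, and its index is within $3$ of $z$.

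*Step 4: conclusion.* Lemma 2 now applies to $z$ and $J$. Batch $n+1$ is on board $z$ during $J\subset J_0$. Hence, before that batch begins, each of its groups lies in one cart, and every chart that covers cell $z$ contains the batch.

The batch stays on the board, and so in these charts, until the posting in batch $n+2$. Until then, a holder containing one of its groups assigns the same address to the whole group. A pull therefore moves either the whole group or none of it, and so does every other step. The groups stay together throughout batch $n+1$.

The same persistence argument covers batch $0$, whose groups are together initially. ∎

*Proof of Theorem 1.* By Lemma 3, every ring of a cell involves at most two stations.

- An unmarked move, or a first marked move, involves the station holding the schedule and the station holding all the cards of $N_x$.
- At a later marked move, the schedule is clipped to the anchor. The anchor, card $x$, and all the cards of $N_x$ share one holder. The move itself thus uses one station, and the posting, step, or flush uses at most one more.

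Steps triggered by start and run clocks also involve at most two stations.

In each case, the station holding the schedule or cart knows from its own state which card, holder, or station it needs. Any nearby station knows from its own state whether it is that partner. Give the pair the rate of the clock if it is, and rate zero otherwise. If the needed object is in the first station itself, the event involves that station alone. Give rate zero also when the cards of $N_x$ are not in the station specified above.

These are the rates of a finite-range pairwise system. Take as admissible all configurations of the objects of Section 3.2 that satisfy Eq. (6) and have each cart at the station prescribed by its counter. Drive this system with the same clocks and moves as before. By Lemma 3, the process of Section 3.2 obeys its update rules, so the two coincide by pathwise uniqueness of the graphical construction [13].

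The cards undergo exactly the moves of the original dynamics at exactly the original times, so the system is a realization. Strategies are read only to evaluate $\varphi$, which proves (a). Part (b) holds for large enough $\nu$ and is proved in the Supplementary Material, Section 1. ∎

Three remarks complete the picture.

(i) The proof is unchanged if a move rewrites all the cards of $N_x$. Exchange dynamics and other multi-site updates are therefore covered.

(ii) When the payoffs vary, the objects and the tours stay the same. Only the law of the freshly drawn moves changes.

(iii) One may add each player as a separate entity that copies its own card at rate $\nu$. This is again a pairwise event. At any given time, the players then show the exact game with independent exponential delays of mean $1/\nu$, truncated at time zero.

## 4 Passive memory and dimension

### 4.1 Construction

We store each strategy in several entities, in such a way that nearby players always share one. This is a local form of a quorum system [17,18]. The arrangement in rows is the triangular intersecting family of [19,20].

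*Proof of Theorem 2(a).* Let $\Lambda=4r(d+1)$. For $i=0,\dots,d$, let *grid $i$* consist of the cubes
$$
4ri\,(1,\dots,1)+\Lambda z+\{0,\dots,\Lambda-1\}^d,\qquad z\in\mathbb Z^d .
$$
The cubes of all the grids are the entities. Say that $x$ is *inside* a grid if $N_x$ lies in one of its cubes, and *deep* in it if the ball of radius $2r$ around $x$ does. Each coordinate of $x$ prevents depth in exactly one grid. With $d$ coordinates and $d+1$ grids, every site is deep in some grid.

Distribute the grids among rows $1,\dots,k$, with at most $j$ grids in row $j$. For each $x$, choose a row $j(x)$ containing a grid in which $x$ is deep. Let $e_x$ consist of

- the cubes containing $x$ from all the grids of row $j(x)$, and
- one cube containing $N_x$ from each later row that has such a cube.

Then $|e_x|\le j(x)+(k-j(x))=k$.

Suppose that $|x-y|\le r$ and $j(x)\le j(y)$. Since $y$ is deep in a grid of row $j(y)$, the site $x$ is inside that grid. Hence $e_x$ includes a cube of row $j(y)$ that contains $N_x$. This cube contains $y$, so it belongs to $e_y$. Thus $e_x\cap e_y\neq\emptyset$.

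Record the strategy of each player $y$ in every entity of $e_y$. The entities of $e_x$ then jointly record all of $N_x$. Let them overwrite their records of $x$ with $\sigma$ at rate $c_x(\sigma,\xi)$. This is a passive $k$-body realization. ∎

### 4.2 The obstruction

An event changes the strategy of a player exactly when its support records different values for that player before and after. Its effect on the strategies is therefore determined by the event alone. This gives the only property of realizations that we need:

> **Persistence.** An available event keeps its rate and its effect after another event with disjoint support has occurred.

We also need a form of the Knaster–Kuratowski–Mazurkiewicz–Shapley theorem [21]. It is proved in the Supplementary Material, Section 2.

**Lemma 4.** *For each $x\in\mathbb Z^d$, let $e_x$ be a nonempty finite set of entities at uniformly bounded distance from $x$. Then there are a coloring of the entities by $\{0,\dots,d\}$, a set $X$ of $d+1$ mutually neighboring sites, and weights $\mu_x\ge0$ such that*
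$$
\sum_{x\in X:\ i\in Q_x}\mu_x=1\qquad(i=0,\dots,d),\tag{7}
$$
*where $Q_x$ is the set of colors that occur in $e_x$.*

*Proof of Theorem 2(b).* Let $\xi$ be the configuration in which $x$ cooperates exactly when
$$
x_1+2x_2+\dots+2^{d-1}x_d\equiv0\pmod{2^{d+1}-1}.
$$
The $\Delta$ neighbor displacements give every nonzero residue once. So no two cooperators are neighbors, and each defector has exactly one cooperating neighbor. Every player switches at a positive rate, which we write $c_x(\xi)$. We write $\xi^y$ for $\xi$ with player $y$ switched.

Let $x$ be a defector and $j$ its cooperating neighbor. Then $c_x(\xi)=f(u)/\Delta$, where $u=\pi_j-\pi_x$. We have $u\le0$, because $S\le0$ and $\kappa>0$ forces $W>0$. Also $c_x(\xi^j)=0$, since $x$ then has no cooperator to copy.

Now switch a defecting neighbor $y$ of $x$. In each triangle containing $x$ and $y$, the payoff of $x$ rises by $W$ or by $T-W$. The cooperating neighbors of $x$ are now $j$ and $y$, and each of them has at most one cooperating neighbor. Each therefore earns at most $t_+\max(G-S,0)$ more than a cooperator earned in $\xi$. Since $f(u)\ge e^{wu}/2$ for $u\le0$,
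$$
c_x(\xi^y)\le\frac2\Delta f(u-\kappa)\le4e^{-w\kappa}c_x(\xi)\le\frac{c_x(\xi)}{\Delta}.\tag{8}
$$

Take a passive $k$-body realization and an admissible $\eta$ with $V(\eta)=\xi$. For every player $x$ we choose an event, available at $\eta$, that switches $x$, and we call its support $e_x$. By passivity it switches no one else. Choose arbitrarily for the cooperators, and then treat the defectors one at a time.

Let $x$ be the next defector and $y$ a neighbor already treated. By persistence and passivity, the events that switch $x$ and avoid $e_y$ have total rate at most $c_x(\xi^y)$. By Eq. (8) and $c_x(\xi^j)=0$, the sum of these bounds over $y$ is at most $(1-1/\Delta)c_x(\xi)$. Some event that switches $x$ therefore meets all those supports, and we choose it. In the end, $e_x\cap e_y\ne\emptyset$ for all neighbors $x,y$.

Apply Lemma 4. The sets $Q_x$, $x\in X$, intersect pairwise and have at most $k$ elements. The rest is a standard count for intersecting families (see [22]). Let $\mu=\sum_{x\in X}\mu_x$. Summing Eq. (7) over all colors gives $d+1\le k\mu$. The largest weight $\mu_y$ thus satisfies $1/k\le\mu_y\le1$. Summing Eq. (7) over $i\in Q_y$ gives
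$$
|Q_y|=\sum_{x\in X}\mu_x\,|Q_x\cap Q_y|\ \ge\ \mu+(|Q_y|-1)\mu_y .
$$
Hence
$$
\mu\le1+(|Q_y|-1)(1-\mu_y)\le1+\frac{(k-1)^2}{k},
$$
and $d+1\le k\mu\le k^2-k+1$. ∎

*Proof of Theorem 2(c).* Keep the configuration $\xi$. Every triangle $\{x,y,y'\}$ has a defecting vertex, say $x$. Put
$$
\Gamma=c_x(\xi)-c_x(\xi^y)-c_x(\xi^{y'})+c_x(\xi^{yy'}).
$$
This is a real-analytic function of $(w,S,T,G,W)$. Under the hypotheses of (b), Eq. (8) and $c_x(\xi^j)=0$ give $\Gamma\ge(1-2/\Delta)c_x(\xi)>0$, so it does not vanish identically. By periodicity there are finitely many such functions. For almost all parameters, none of them is zero.

Fix such parameters and suppose that a passive pairwise realization exists. At an admissible $\eta$ with $V(\eta)=\xi$, choose for each player any event that switches it.

Suppose that the three events of a triangle have pairwise disjoint supports. Applying the subsets of these events produces eight admissible configurations. Take the alternating sum, over these eight, of the rate at which $x$ switches to cooperation. That rate is a finite sum of terms, each depending on at most two entities. Each term is unaffected by at least one of the three events, so the alternating sum is zero. By passivity it equals $\Gamma$, because the rate vanishes once $x$ cooperates. This is a contradiction.

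In Lemma 4, therefore, no three of the sets $Q_x$ are pairwise disjoint. These sets have one or two elements. By the half-integrality of fractional matchings [23], an extreme solution of Eq. (7) partitions the colors into single sets $Q_x$ of weight $1$ and odd cycles of two-element sets of weight $1/2$. A part with $p$ colors contains at least $p/3$ pairwise disjoint sets. Hence $(d+1)/3\le2$, that is, $d\le5$. ∎

## 5 Discussion

For local dynamics on lattices, Theorem 1 proves the thesis of [3,4] in an exact form. Any quantity defined by the strategies has the same value in the higher-order model and in its pairwise realization. This includes survival probabilities, critical points, exponents, the order of a transition, and a critical mass if there is one. None of these quantities needs to be known, so the result applies to the tricritical and first-order regimes that [3] left untested in two dimensions. By Eq. (1), the added memory is not a slow field.

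There is also a consequence for inference. Fluctuations and interventions have been proposed as ways to tell group interactions from accumulated memory [3,4]. They can reject a particular pairwise model. However, no observation of the strategies can reject all pairwise models with short-lived memory. Neither can an intervention that resets strategies on the basis of such observations. The memory never reads the strategies, so after a card is overwritten the realization continues exactly as the game would.

Theorem 2 shows what remains of interaction order. Up to two dimensions, it can be removed by storing copies of the current strategies. From three dimensions on, there are games for which every exact pairwise realization has memory states that alter the switching rates. The least number of entities per event in a passive realization is a measure of order that survives blocking and auxiliary variables, and by Eq. (3) it is unbounded as the dimension grows. It is a property of the whole update rule, and we do not claim that it separates three-player from two-player payoffs.

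The results have limits. The state space in Theorem 1 is very large, so the construction shows what pairwise dynamics can do and is not offered as a plausible mechanism. It says nothing about the lattice behavior of the small three-mediator model of [3]. The proof uses the geometry of $\mathbb Z^d$ and does not cover the random hypergraphs of [2]. Finally, we have not determined $k(d)$ for all $d$, nor whether the triangle game has a passive pairwise realization at weak selection in dimensions three to five.

# Supplementary Material

## 1 The memory is short-lived

We prove Theorem 1(b) by showing that the memory is, with high probability, a local function of independent and rapidly mixing inputs.

### 1.1 Inputs

Let $Y_z(t)$ list the previous, current, and next batches of cell $z$, together with the position in the current batch. It determines the board, the schedule, and the card to which the schedule is clipped.

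The processes $Y_z$ are independent Markov chains. They mix exponentially fast, uniformly in $z$. Indeed, the position is a Poisson counter modulo $M$, and all three batches are replaced by fresh ones within $3M$ rings. We call the $Y_z$ and the start and run clocks the *inputs*.

The remaining *variables of $z$* are the counter of $K_z$, the charts of $I_z$ and $K_z$, and the holders of the cards of $B_z$. There is a constant $R_0=R_0(d)$ with two properties. First, each change of these variables is triggered and determined by inputs and variables of cells within $R_0$ of $z$. Second, $\zeta_t(z)$ is a function of the variables and chains of those cells at time $t$.

### 1.2 Good blocks

Fix $\tau>0$, and let block $(z,i)$ stand for cell $z$ during $[i\tau,(i+1)\tau]$. For $i\ge1$, call the block *good* if both of the following hold.

- No cell within $1$ of $z$ rings during $[(i-1)\tau,(i+1)\tau]$.
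- During $[(i-1)\tau,i\tau]$, the two clocks of $K_z$ produce the following consecutive rings: $\Theta$ run rings, and then four repetitions of one start ring followed by $\Theta$ run rings.

Call $(z,0)$ good if no cell within $1$ of $z$ rings during $[0,\tau]$.

Consider a good block with $i\ge1$. By Eq. (6), only schedules of cells within $1$ of $z$ can lie in $K_z$, so no spare ring drives this cart. The first $\Theta$ run rings bring its counter to zero, whatever its earlier value. The cart then makes four full tours.

By Lemma 2, throughout the block the charts of $I_z$ and $K_z$ agree with the boards, and each card of $B_z$ lies in the cart of its true address. The counter is determined by the cart's own clocks. Thus, throughout a good block, the variables of $z$ are functions of the inputs within $1$ of $z$ during $[(i-1)\tau,(i+1)\tau]$. For $i=0$ the same holds, with the inputs during $[0,\tau]$, by the choice of initial state.

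### 1.3 Decay of correlations

Goodness is a finite-range dependent property of the blocks. Its probability can be made arbitrarily close to one by taking $\tau$ small and then $\nu$ large. Call $(z,i)$ and $(z',i')$ adjacent if $|z-z'|\le R_0$ and $|i-i'|\le1$. A self-avoiding path of $n$ blocks contains a fixed positive fraction of blocks whose states are independent, and the number of such paths from a given block is at most exponential in $n$. For suitable $\tau$ and $\nu$, the diameter of a cluster of bad blocks therefore has an exponential tail.

On a finite cluster of bad blocks, the variables can be computed by processing finitely many rings in time order. The only other data needed are the variables on the adjacent good blocks and, if the cluster reaches time zero, the nearby initial state. Both are functions of nearby inputs.

Hence, outside an event whose probability is exponentially small in $u$, the memory $\zeta_t(z)$ equals a function of the inputs in the space-time box of radius $u$ around $(z,t)$. Take $u=\frac13\max(|z-z'|,|t-t'|)$. If the two boxes are separated in space, their inputs are independent. Otherwise they are separated by at least $u$ in time and involve $O(1+u^d)$ independent, exponentially mixing chains. In both cases Eq. (1) follows. ∎

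## 2 Proof of Lemma 4

For a positive integer $n$, the simplex
$$
P=\{u\in\mathbb R^d:\ n\ge u_1\ge\dots\ge u_d\ge0\}
$$
is a union of simplices of the Freudenthal triangulation. Let $\beta_0,\dots,\beta_d$ be its barycentric coordinates, extended to affine functions on $\mathbb R^d$. They sum to one and have Lipschitz constant at most $2/n$.

Color each entity with an index $i$ that maximizes $\beta_i$ at its position, so that $\beta_i\ge1/(d+1)$ there. The entities of $e_x$ are at bounded distance from $x$. For large $n$ it follows that $i\in Q_x$ implies $\beta_i(x)>0$.

For each lattice point $x\in P$, let $\Phi(x)$ be the uniform probability vector on $Q_x$. Extend $\Phi$ affinely over each small simplex. This continuous map sends $P$ into the simplex of probability vectors on $\{0,\dots,d\}$. It sends the facet $\{\beta_i=0\}$ into the facet on which coordinate $i$ vanishes. A continuous map between simplices that respects all faces in this way is surjective, by a standard consequence of Brouwer's theorem.

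Some point of $P$ is therefore mapped to the uniform vector. Write it as $\sum_{x\in X}\lambda_xx$, where $X$ is the vertex set of a small simplex and the $\lambda_x\ge0$ sum to one. The weights $\mu_x=(d+1)\lambda_x/|Q_x|$ satisfy Eq. (7). ∎
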